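\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}

\title{Factorized Cauchy Identities for the Orthogonal\\ and Symplectic Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sepehri evaluated the Cauchy sum $\sum_\lambda z^{|\lambda|}\chi_\lambda(g)\chi_\lambda(h)$ for the compact classical groups of types B, C and D and rank $m$ as an $m\times m$ determinant divided by two Vandermonde products. We factor this sum, for $0<z<1$ and all $g,h$, into an explicit positive product and a Fredholm determinant. Cutting the determinant down to size $r$ changes every coefficient of the sum by a relative amount at most $z^{2r}/(1-z^2)$, whatever the rank. For fixed rational $z$, it follows that the sum can be computed from the eigenvalues in $m\log^{O(1)}(3m/\eps)$ bit operations, with error at most $\eps$ times the geometric mean of its values at $(g,g)$ and $(h,h)$. This is applied to the test statistic for which the identities were introduced.
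\end{abstract}

\section{Introduction}

Suppose that a program is said to produce uniform random rotations of $\mathbb R^{2m+1}$, with $m$ large, and that this claim is to be checked from $N$ outputs $g_1,\dots,g_N$. Under Haar measure every nontrivial irreducible character $\chi_\lambda$ has mean zero. For a parameter $0<z<1$, a natural measure of discrepancy is therefore
\begin{equation}\label{eq:S}
S=\sum_{\lambda\ne\emptyset}z^{|\lambda|}\Big|\frac1N\sum_{i=1}^N\chi_\lambda(g_i)\Big|^2
=\frac1{N^2}\sum_{i,j=1}^NK(g_i,g_j)-1,
\end{equation}
where
\begin{equation}\label{eq:K}
K(g,h)=\sum_\lambda z^{|\lambda|}\chi_\lambda(g)\chi_\lambda(h).
\end{equation}
Here and below $\lambda$ runs over partitions with at most $m$ parts. This is a Sobolev test in the sense of Gin\'e \cite{Gine}. It was used for the unitary group by Coram and Diaconis \cite{CD} and for the other classical groups by Sepehri \cite{Sep2}.

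For the unitary group, Cauchy's identity turns \eqref{eq:K} into a product. For $SO(2m+1)$, $Sp(2m)$ and $SO(2m)$, Sepehri \cite{Sep1} expressed $K$ as an $m\times m$ determinant divided by $z^{\binom m2}$ and by two Vandermonde products. That formula takes the form $0/0$ when eigenvalues collide, and Gaussian elimination spends on the order of $m^3$ operations on each of the $N^2$ pairs in \eqref{eq:S}. The first problem posed in \cite[Section 4]{Sep1} is to find another representation that leads to faster computation.

This paper gives such a representation. For all three families, all $m$, all $0<z<1$ and all $g,h$, we prove that
\[
K(g,h)=\Pi(g,h)\,\det\big(\delta_{kl}+\tau_kH_{kl}\big)_{k,l\ge0}.
\]
Here $\Pi$ is an explicit positive product, $0\le\tau_k\le z^{2k}$, and $H$ is built from the Fourier coefficients of two explicit functions on the circle. There are no Vandermonde denominators. The formula is one case of an identity with a free bounded sequence of parameters (Theorem \ref{thm:main}), which has three consequences.
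\begin{enumerate}
\item The size of the determinant is governed by the desired accuracy and not by the rank. Its $r\times r$ corner gives every coefficient of \eqref{eq:K}, and hence $S$ for every data set, with relative error at most $z^{2r}/(1-z^2)$ (Corollary \ref{cor:trunc}).
\item For fixed rational $z$, the value $K(g,h)$ can be computed from the eigenvalues, with error at most $\eps\sqrt{K(g,g)K(h,h)}$, in $m\log^{O(1)}(3m/\eps)$ bit operations. No separation of the eigenvalues is required (Theorem \ref{thm:alg}).
\item For fixed $z$, the kernel $K$ is within $O(z^m)$ in $L^2$ of a constant multiple of $\Pi$ (Corollary \ref{cor:limit}).
\end{enumerate}

The closest earlier result besides \cite{Sep1} is due to Wheeler and Zinn-Justin \cite{WZJ}. They identify a Hall--Littlewood deformation of \eqref{eq:K} with a six-vertex partition function. They do not evaluate it in closed form in general, and for symplectic characters it gives the same determinant as \cite{Sep1}. We do not treat that deformation. Later Cauchy and Littlewood identities, such as those of Goltsblat \cite{Gol}, either pair a character with a function of Schur type or are finite dual identities. For the pairing of a character with a Schur function, Betea \cite{Bet} found correlation kernels and Fredholm determinants in the manner of Borodin and Okounkov \cite{BO}; see also \cite{CM}. I have not found a formula of that kind for two characters of the same group, nor a nearly linear algorithm for \eqref{eq:K}.

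Several ingredients are borrowed. The Cauchy--Binet step is the one used in \cite{Sep1}. Lemma \ref{lem:one} is a form of Jacobi's Fourier series and addition theorems for $\mathrm{cn}$ and $\mathrm{dn}$, and Lemma \ref{lem:det} is a classical elliptic Cauchy determinant. Both are proved here to fix the normalizations. Obtaining a kernel by inverting a Cauchy matrix is standard in the theory of Schur measures \cite{BR}. Finally, the character expansion of $\Pi$ alone is of the same kind as the denominator identities of affine Lie superalgebras \cite{KW,Reif} and may be derivable from them; Rosengren \cite{Ros} relates identities of that kind to elliptic determinants. The contribution here is the factorization of $K$, the truncation bound uniform in the rank, and the resulting algorithm.

\section{Background}

The Cauchy identity for $U(m)$ is equivalent to the determinant evaluation
\begin{equation}\label{eq:cauchy}
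\det\Big(\frac1{1-s_is'_j}\Big)_{i,j=1}^m=\frac{\prod_{i<j}(s_i-s_j)(s'_i-s'_j)}{\prod_{i,j}(1-s_is'_j)};
\end{equation}
see \cite[Ch.~I.4]{Mac}. To treat the other groups together, call a pair $(a,b)\in\{0,1\}^2$ a \emph{type}, and put $d=a+b$:
\[
\begin{array}{c|ccc}
 &\text{B}&\text{C}&\text{D}\\ \hline
G&SO(2m+1)&Sp(2m)&SO(2m)\\
(a,b)&(1,0)&(1,1)&(0,0)
\end{array}
\]
The \emph{dual} of $(a,b)$ is $(1-a,1-b)$, and a tilde marks an object formed with the dual type. The fourth type $(0,1)$ occurs only as the dual of B. Let
\[
\sigma(x)=(1-x^{-1})^a(1+x^{-1})^b,\qquad P_0=1,\qquad
P_n(x)=\frac{x^n+(-1)^ax^{-n-d}}{\sigma(x)}\quad(n\ge1).
\]
The last formula also holds for $n=0$, except in type D. Each $P_n$ is a monic polynomial of degree $n$ in $x+x^{-1}$.

Let $g,h\in G$ have eigenvalues $x_1^{\pm1},\dots,x_m^{\pm1}$ and $y_1^{\pm1},\dots,y_m^{\pm1}$, together with an extra eigenvalue $1$ in type B. With $n_j=\lambda_j+m-j$, the Weyl character formula reads
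\begin{equation}\label{eq:weyl}
\chi_\lambda(g)=\frac{\det\big(P_{n_j}(x_i)\big)}{V(x)},\qquad
V(x)=\prod_{i<j}(x_i+x_i^{-1}-x_j-x_j^{-1});
\end{equation}
see, for example, \cite[Section 1.1]{Gol}. In type D, $\chi_\lambda$ is the restriction of an irreducible character of $O(2m)$, as in \cite{Sep1}. In every case the $\chi_\lambda$ are real and pairwise orthogonal, with squared norm at most $2$.

Fix $0<z<1$ and write
\[
q=z^2,\qquad (w)_\infty=\prod_{k\ge0}(1-wq^k),\qquad
\theta(w)=(w)_\infty(q/w)_\infty,\qquad \kappa=(q)_\infty^2 .
\]
Signs $\pm$ inside $(\cdot)_\infty$ indicate a product over all choices, so that $(zx^\pm y^\pm)_\infty$ has four factors. The definition gives
\begin{equation}\label{eq:theta}
\theta(q/w)=\theta(w),\qquad \theta(qw)=-w^{-1}\theta(w),\qquad
\theta(w)\theta(-w)\theta(zw)\theta(-zw)=\theta(w^2),
\end{equation}
and, for $|w|<1$,
\begin{equation}\label{eq:log}
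\log (w)_\infty=-\sum_{k\ge1}\frac{w^k}{k(1-z^{2k})}.
\end{equation}
We also use Jacobi's triple product $(q)_\infty\theta(zw)=\sum_{n\in\mathbb Z}(-1)^nz^{n^2}w^n$.

\section{Factorization of the Cauchy Identity}

\subsection{Types B, C and D}

Put $\tau_n=z^{2n+d}$ for $n\ge0$, with the single exception that $\tau_0=0$ in type D. Define
\[
E(x,y)=(zx^\pm y^\pm)_\infty=\theta(zxy)\theta(zx/y),\qquad
\rho(x)=(z^{1+a}x^\pm)_\infty(-z^{1+b}x^\pm)_\infty ,
\]
and
\begin{equation}\label{eq:Pi}
\Pi(g,h)=\frac{\kappa^mR(g)R(h)}{\prod_{i,j}E(x_i,y_j)},\qquad
R(g)=\prod_i\rho(x_i)\prod_{i<j}(qx_i^\pm x_j^\pm)_\infty .
\end{equation}
The factors are nonzero and occur in complex conjugate pairs, so $R>0$ and $\Pi>0$.

The determinant is defined through the power sums $p_k(g)=\sum_i(x_i^k+x_i^{-k})$. For $z^{1/2}<|w|<z^{-1/2}$ let
\begin{equation}\label{eq:Phi}
\Phi_{g,h}(w)=w^{-m}\exp\sum_{k\ge1}
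\frac{z^{k/2}\big[(z^kp_k(g)-p_k(h))\,w^k+(p_k(g)-z^kp_k(h))\,w^{-k}\big]}{k(1-z^{2k})}.
\end{equation}
The Laurent polynomials
\[
e_n(w)=\frac{w^n+(-1)^a\sqrt{\tau_n}\,w^{-n-d}}{\sqrt{1+\tau_n}},\qquad n\ge0,
\]
are orthonormal on the unit circle, and so are the $\tilde e_n$. Hence the matrix
\begin{equation}\label{eq:A}
A(g,h)_{kn}=\frac1{2\pi i}\oint_{|w|=1}e_k(w)\,\tilde e_n(w)\,\Phi_{g,h}(w)\,dw,\qquad k,n\ge0,
\end{equation}
defines an operator on $\ell^2$ with
\begin{equation}\label{eq:norm}
\|A(g,h)\|\le\max_{|w|=1}|\Phi_{g,h}(w)|.
\end{equation}
Each entry is a combination of at most four Fourier coefficients of $\Phi_{g,h}$. Set
\[
H=A(g,h)\,A(h,g)\tp .
\]

\begin{theorem}[\textsc{Factorized Cauchy identity}]\label{thm:main}
Let $G$ be $SO(2m+1)$, $Sp(2m)$ or $SO(2m)$ with $m\ge1$, let $0<z<1$, and let $g,h\in G$. The operator $H$ has rank at most $m$. For every bounded complex sequence $(t_n)_{n\ge0}$, with $T=\diag(t_n)$ and $n_j=\lambda_j+m-j$,
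\begin{equation}\label{eq:main}
\sum_\lambda z^{|\lambda|}\Big(\prod_{j=1}^m\frac{1+t_{n_j}}{1+\tau_{n_j}}\Big)\chi_\lambda(g)\chi_\lambda(h)
=\Pi(g,h)\det(I+TH).
\end{equation}
In particular,
\begin{align}
\sum_\lambda z^{|\lambda|}\chi_\lambda(g)\chi_\lambda(h)&=\Pi(g,h)\det\big(\delta_{kl}+\tau_kH_{kl}\big)_{k,l\ge0},\label{eq:Kfact}\\
\sum_\lambda \frac{z^{|\lambda|}\chi_\lambda(g)\chi_\lambda(h)}{\prod_j(1+\tau_{n_j})}&=\Pi(g,h).\label{eq:prod}
\end{align}
\end{theorem}

Two lemmas prepare the proof. Write $\omega_n=z^n/(1+\tau_n)$.

\begin{lemma}\label{lem:one}
For each of the four types and $|x|=|y|=1$,
\[
\sum_{n\ge0}\omega_nP_n(x)P_n(y)=\frac{\kappa\,\rho(x)\rho(y)}{E(x,y)}.
\]
\end{lemma}

\begin{proof}
Since $|P_n|\le 2n+2$ on the circle, both sides are continuous, and we may assume $y\ne\pm1$. Let $f(x)$ be $\sigma(x)$ times the right side, regarded as a meromorphic function of $x\neq0$. Let $c_n$ be its Fourier coefficients on $|x|=1$. We have
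\[
\sigma(x)\rho(x)=\theta(z^{1+a}x)\,\theta(-z^{1+b}x),
\]
so \eqref{eq:theta} gives $f(x/q)=-z^df(x)$.

In $1\le|x|\le q^{-1}$ the function $E(x,y)$ has only the two simple zeros $x_0=1/(zy)$ and $y/z$. As $x\to x_0$, we have $E(x,y)\sim\kappa\,\theta(y^{-2})(1-x/x_0)$. By \eqref{eq:theta},
\[
\sigma(x_0)\rho(x_0)\,\sigma(y)\rho(y)
=\theta(z^a/y)\,\theta(-z^b/y)\,\theta(z^{1-a}/y)\,\theta(-z^{1-b}/y)=\theta(y^{-2}).
\]
Thus $f(x)\sim\sigma(y)^{-1}(1-x/x_0)^{-1}$, and the residue of $f(x)x^{-n-1}$ at $x_0$ is $-(zy)^n/\sigma(y)$. Since $f$ is unchanged by $y\mapsto1/y$, this substitution gives the other residue.

The integral of $f(x)x^{-n-1}/(2\pi i)$ equals $c_n$ over $|x|=1$ and $-z^{2n+d}c_n$ over $|x|=q^{-1}$. The residue theorem and the relation $\sigma(1/y)=(-1)^ay^d\sigma(y)$ give
\[
(1+z^{2n+d})\,c_n=z^n\,\frac{y^n+(-1)^ay^{-n-d}}{\sigma(y)}.
\]
Therefore $c_n=\omega_nP_n(y)$ for all $n\ge0$. In the exceptional case $n=d=0$ the equation reads $2c_0=2$, which agrees with $\tau_0=0$.

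Finally, $f(1/x)=(-1)^ax^df(x)$ gives $c_{-n-d}=(-1)^ac_n$ for all integers $n$. In type C this includes $c_{-1}=0$. Hence $f(x)=\sigma(x)\sum_{n\ge0}c_nP_n(x)$.
\end{proof}

\begin{lemma}\label{lem:det}
Let $D(x,y)=(x+x^{-1}-y-y^{-1})(qx^\pm y^\pm)_\infty$. For $x_i,y_j$ on the unit circle,
\[
\det\Big(\frac1{E(x_i,y_j)}\Big)_{i,j=1}^m
=z^{\binom m2}\,\frac{\prod_{i<j}D(x_i,x_j)D(y_i,y_j)}{\prod_{i,j}E(x_i,y_j)}.
\]
\end{lemma}

\begin{proof}
Let $\vartheta_0(x)$ and $\vartheta_1(x)$ be the sums of $z^{n^2/2}x^n$ over the even and the odd integers $n$. Multiplying two triple products gives
\[
\kappa E(x,y)=\sum_{k,l\in\mathbb Z}(-1)^{k+l}z^{k^2+l^2}x^{k+l}y^{k-l}
=\vartheta_0(x)\vartheta_0(y)-\vartheta_1(x)\vartheta_1(y).
\]
We also have
\begin{equation}\label{eq:D}
D(x,y)=x\,(x^{-1}y^\pm)_\infty(qxy^\pm)_\infty=xE(zx,y),
\end{equation}
and $z^{1/2}x\,\vartheta_i(zx)=\vartheta_{1-i}(x)$ for $i=0,1$. With $s=\vartheta_1/\vartheta_0$, it follows that
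\[
\kappa E(x,y)=\vartheta_0(x)\vartheta_0(y)\big(1-s(x)s(y)\big),\qquad
z^{1/2}\kappa D(x,y)=\vartheta_0(x)\vartheta_0(y)\big(s(x)-s(y)\big).
\]
After this substitution the factors $\kappa$ and $\vartheta_0$ cancel, and the assertion becomes \eqref{eq:cauchy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume first that the $2m$ numbers $x_i^{\pm1}$ are distinct, and likewise the $y_j^{\pm1}$. Let $X$ and $Y$ be the $\infty\times m$ matrices with entries $\sqrt{\omega_n}P_n(x_i)$ and $\sqrt{\omega_n}P_n(y_j)$. Denote the left side of \eqref{eq:main} by $\Sigma(t)$. The Cauchy--Binet formula, which converges absolutely here, and \eqref{eq:weyl} give
\begin{equation}\label{eq:CB}
\det\big(Y\tp(I+T)X\big)=z^{\binom m2}V(x)V(y)\,\Sigma(t).
\end{equation}
Put $M=Y\tp X$. By Lemma \ref{lem:one}, $M_{ji}=\kappa\rho(x_i)\rho(y_j)/E(x_i,y_j)$. Lemma \ref{lem:det} then gives
\begin{equation}\label{eq:detM}
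\det M=z^{\binom m2}V(x)V(y)\,\Pi(g,h)\ne0.
\end{equation}
The same lemma evaluates the minors of size $m-1$. Since $D$ is antisymmetric, Cramer's rule yields
\begin{equation}\label{eq:inv}
(M^{-1})_{ij}=\frac{z^{1-m}\alpha_i\beta_j}{\kappa\,\rho(x_i)\rho(y_j)E(x_i,y_j)},
\end{equation}
where
\[
\alpha_i=\frac{\prod_lE(x_i,y_l)}{\prod_{l\ne i}D(x_i,x_l)},\qquad
\beta_j=\frac{\prod_lE(y_j,x_l)}{\prod_{l\ne j}D(y_j,y_l)}.
\]

We next show that $H=XM^{-1}Y\tp$. Let
\[
F(\xi)=\prod_{l=1}^m\frac{E(\xi,y_l)}{D(\xi,x_l)},\qquad \xi=z^{-1/2}w,\qquad u=\xi+\xi^{-1}.
\]
For $|w|=1$, equations \eqref{eq:log} and \eqref{eq:D} show that $F(\xi)=z^{m/2}\Phi_{g,h}(w)$. The definitions give
\[
e_k(w)=\sqrt{\omega_k}\,\sigma(\xi)P_k(\xi),\qquad
\sigma(\xi)\tilde\sigma(\xi)\,d\xi=(1-\xi^{-2})\,d\xi=du.
\]
Since $F(1/\xi)=F(\xi)$, the function $F$ is meromorphic in $u$. Thus
\[
A(g,h)_{kn}=z^{(1-m)/2}\sqrt{\omega_k\tilde\omega_n}\;\frac1{2\pi i}\oint P_k\tilde P_nF\,du ,
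\]
where the contour is the positively oriented ellipse traced by $u$ when $|\xi|=z^{-1/2}$.

The factor $(q\xi^\pm x_l^\pm)_\infty$ of $D(\xi,x_l)$ has no zero for $z^{1/2}\le|\xi|\le z^{-1/2}$. So the only poles inside the ellipse are the simple poles $u=x_i+x_i^{-1}$. At $\xi=x_i$, the factor $(q\xi^\pm x_i^\pm)_\infty$ equals
\[
\kappa\,(qx_i^2)_\infty(qx_i^{-2})_\infty=\kappa\,\rho(x_i)\tilde\rho(x_i).
\]
Summing the residues, and then exchanging $g$ and $h$, we obtain
\begin{align*}
A(g,h)&=z^{(1-m)/2}\,X\,\diag\Big(\frac{\alpha_i}{\kappa\rho(x_i)\tilde\rho(x_i)}\Big)\tilde X\tp,\\
A(h,g)&=z^{(1-m)/2}\,Y\,\diag\Big(\frac{\beta_j}{\kappa\rho(y_j)\tilde\rho(y_j)}\Big)\tilde Y\tp .
\end{align*}
Lemma \ref{lem:one} for the dual type says that $(\tilde X\tp\tilde Y)_{ij}=\kappa\tilde\rho(x_i)\tilde\rho(y_j)/E(x_i,y_j)$. Multiplying out and comparing with \eqref{eq:inv} gives $H=XM^{-1}Y\tp$. In particular $H$ has rank at most $m$, and
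\[
\det(I+TH)=\det\big(I_m+M^{-1}Y\tp TX\big)=\frac{\det\big(Y\tp(I+T)X\big)}{\det M}.
\]
Together with \eqref{eq:CB} and \eqref{eq:detM}, this proves \eqref{eq:main} for distinct eigenvalues.

The general case follows by continuity. The series $\Sigma(t)$ converges uniformly on $G\times G$, because $|\chi_\lambda|\le\chi_\lambda(1)$ and the dimensions grow polynomially in $|\lambda|$. The restriction of $\Phi_{g,h}$ to the unit circle depends continuously on $(g,h)$ in the supremum norm, so $H$ is continuous in operator norm. A norm limit of operators of rank at most $m$ has rank at most $m$. The difference of two such operators has trace norm at most $2m$ times its operator norm. Hence $H$ is continuous in trace norm, and $\det(I+TH)$ is continuous. Taking $t=\tau$ and $t=0$ gives \eqref{eq:Kfact} and \eqref{eq:prod}.
\end{proof}

\begin{remark}
For $t=\tau$, summing the geometric series in \eqref{eq:CB} gives the determinants of \cite{Sep1}. In type D the entries are $\sum_{\pm,\pm}(1-zx_i^{\pm1}y_j^{\pm1})^{-1}-3$. The term $-3$ is missing in \cite{Sep1}; the case $m=1$, $z\to0$ shows that it is needed. The choice $t_n=(-1)^n(1+\tau_n)-1$ in \eqref{eq:main} gives $(-1)^{\binom m2}$ times the sum \eqref{eq:K} at $-z$. Since $\chi_\lambda(-g)=(-1)^{|\lambda|}\chi_\lambda(g)$ on $O(2m+1)$, the identity covers both components of that group as well.
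\end{remark}

\begin{remark}
There is a geometric reason for \eqref{eq:prod}. The orthonormality of the $e_n$ says that the polynomials $\sqrt{\omega_n}P_n$ are orthonormal for a weight on the ellipse used in the proof, a phenomenon that goes back to Walsh \cite{Walsh}. Lemma \ref{lem:one} computes their reproducing kernel, and $s$ is Schwarz's conformal map from the inside of the ellipse to the disc. Up to a factor depending on $g$ and a factor depending on $h$, the product $\Pi$ is the unitary Cauchy kernel $\prod_{i,j}(1-s(x_i)s(y_j))^{-1}$.
\end{remark}

The freedom in the choice of $t$ identifies exactly what a finite corner of the determinant computes.

\begin{cor}[\textsc{Truncation uniform in the rank}]\label{cor:trunc}
For $r\ge0$ let $\eta_r=z^{2r}/(1-z^2)$ and
\[
K_r(g,h)=\Pi(g,h)\det\big(\delta_{kl}+\tau_kH_{kl}\big)_{0\le k,l<r}.
\]
Then $K_r(g,h)=\sum_\lambda c_\lambda z^{|\lambda|}\chi_\lambda(g)\chi_\lambda(h)$, where
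\[
c_\lambda=\prod_{j:\,n_j\ge r}(1+\tau_{n_j})^{-1}\in[1-\eta_r,\,1].
\]
Consequently, for all $m$ and all $g,h\in G$,
\begin{equation}\label{eq:trunc}
|K(g,h)-K_r(g,h)|\le\eta_r\sqrt{K(g,g)K(h,h)}.
\end{equation}
For every sample $g_1,\dots,g_N\in G$, the number $S_r=N^{-2}\sum_{i,j}K_r(g_i,g_j)-c_\emptyset$ satisfies $(1-\eta_r)S\le S_r\le S$.
\end{cor}

\begin{proof}
In \eqref{eq:main} take $t_n=\tau_n$ for $n<r$ and $t_n=0$ otherwise. The $n_j$ are distinct, so $c_\lambda\ge1-\sum_{n\ge r}\tau_n\ge1-\eta_r$. The Cauchy--Schwarz inequality gives \eqref{eq:trunc}. The last assertion follows by termwise comparison in \eqref{eq:S}.
\end{proof}

The same comparison in \eqref{eq:prod} shows that
\begin{equation}\label{eq:compare}
\Pi(g,g)\le K(g,g)\le\gamma\,\Pi(g,g),\qquad \gamma=\prod_{n\ge0}(1+\tau_n).
\end{equation}

\subsection{Evaluation in nearly linear time}

From now on $C$ denotes a constant that depends only on $z$ and may change from line to line. The same applies to implied constants.

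We first express $\Pi$ through power sums. Use \eqref{eq:log} and
\[
2\sum_{i<j}(x_i^k+x_i^{-k})(x_j^k+x_j^{-k})=p_k(g)^2-p_{2k}(g)-2m .
\]
The terms $-2m$ cancel against $\log\kappa^m$, leaving
\begin{equation}\label{eq:logPi}
\log\Pi(g,h)=\sum_{k\ge1}\frac{z^kp_k(g)p_k(h)-v_k(g)-v_k(h)}{k(1-z^{2k})},
\end{equation}
where
\[
v_k=\tfrac12z^{2k}(p_k^2-p_{2k})+\big(z^{(1+a)k}+(-1)^kz^{(1+b)k}\big)p_k .
\]

The function $\Phi_{g,h}$ can be exponentially large in $m$, which would seem to force a high working precision. The next lemma shows that it is large only when $\Pi(g,h)$ is negligible compared with its diagonal values.

\begin{lemma}\label{lem:gauss}
Define $\Delta\ge0$ by
\[
\Delta^2=\sum_{k\ge1}\frac{z^k\,(p_k(g)-p_k(h))^2}{k(1-z^{2k})}.
\]
Then $\Pi(g,h)=\sqrt{\Pi(g,g)\Pi(h,h)}\;e^{-\Delta^2/2}$. On the unit circle,
\[
\log|\Phi_{g,h}|\le1+C\Delta\sqrt{\log 3m},
\]
and the same bound holds for $\Phi_{h,g}$.
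\end{lemma}

\begin{proof}
The first statement is immediate from \eqref{eq:logPi}. Taking real parts in the exponent of \eqref{eq:Phi} gives
\[
\log|\Phi_{g,h}(e^{i\phi})|=\sum_{k\ge1}\frac{z^{k/2}(p_k(g)-p_k(h))\cos k\phi}{k(1-z^k)}.
\]
Since $|p_k|\le2m$, there is $k_0=O(\log3m)$ such that the terms with $k>k_0$ contribute at most $1$. By Cauchy--Schwarz, the other terms contribute at most
\[
\Delta\Big(\sum_{k\le k_0}\frac{1+z^k}{k(1-z^k)}\Big)^{1/2}\le C\Delta\sqrt{k_0}.
\]
The quantity $\Delta$ is symmetric in $g$ and $h$, so the same bound holds for $\Phi_{h,g}$.
\end{proof}

\begin{theorem}[\textsc{Fast evaluation}]\label{thm:alg}
Fix a rational $z\in(0,1)$. Let $G$ be as in Theorem \ref{thm:main}, let $0<\eps<1$, and put $L=\log(3m/\eps)$. There is a deterministic algorithm which, given $O(L^3)$ bits of each eigenangle of arbitrary $g,h\in G$, returns a floating point number $\widehat K$ with
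\[
|\widehat K-K(g,h)|\le\eps\sqrt{K(g,g)K(h,h)}.
\]
It uses $O(mL^{c})$ bit operations, where $c$ is an absolute constant.
\end{theorem}

\begin{proof}
Choose $1\le r=O(L)$ with $\eta_r\le\eps/2$. Put
\[
W=(\delta_{kl}+\tau_kH_{kl})_{0\le k,l<r},\qquad \nu=\sqrt{\Pi(g,g)\Pi(h,h)}.
\]
By \eqref{eq:trunc} and \eqref{eq:compare}, it suffices to find $K_r=\Pi\det W$ to within $\eps\nu/2$.

In the series for $\log\Pi$, for $\Delta^2$, and for the exponent of \eqref{eq:Phi} on $|w|=1$, the $k$th term is $O(m^2z^{k/2})$. So for any fixed $C$, the first $O(L^3)$ power sums determine these series to within $e^{-CL^3}$. These power sums take $O(mL^3)$ cosine evaluations.

\emph{Step 1: distant pairs.} By \eqref{eq:norm} and Lemma \ref{lem:gauss},
\[
\|W\|\le1+\|H\|\le e^{C(1+\Delta)\sqrt L},\qquad
|K_r|\le\nu\exp\big(-\Delta^2/2+C(1+\Delta)L^{3/2}\big).
\]
Hence there is a constant $C_1$ such that $\Delta^2\ge C_1L^3$ implies $|K_r|\le\nu e^{-L}<\eps\nu/2$. Compute $\Delta^2$ to within $1$, and return $0$ if the result exceeds $C_1L^3+1$.

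\emph{Step 2: the precision needed for the other pairs.} Now $\Delta=O(L^{3/2})$. Thus $\|W\|$, and both functions $|\Phi_{g,h}|$ and $|\Phi_{h,g}|$ on the unit circle, are at most $e^{CL^2}$. Also $|\det W|\le e^{CL^3}$ and $\Pi\le\nu$. Changing one column at a time and using Hadamard's inequality gives
\[
|\det W-\det W'|\le r\,\|W-W'\|\max(\|W\|,\|W'\|)^{r-1}.
\]
It is therefore enough to compute $\log\Pi$ and the entries $H_{kl}$ with $k,l<r$ to within $e^{-C_2L^3}$, for a suitable constant $C_2$. The first of these is given by \eqref{eq:logPi}.

\emph{Step 3: Fourier coefficients.} Let $\Phi$ be either of the two functions, and let $\phi_j$ be its Fourier coefficients. On $z^{1/4}\le|w|\le z^{-1/4}$, formula \eqref{eq:Phi} gives $|\Phi|\le e^{Cm}$. Hence $|\phi_j|\le e^{Cm}z^{|j|/4}$. Put $\delta=e^{-C_3L^3}$, with $C_3$ to be chosen. There is a power of two $Q=O(m+L^3)$ with $Q\ge4r$ and
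\[
\sum_{|j|\ge Q/2}|\phi_j|\le\delta .
\]
Evaluate the truncated exponent at the $Q$th roots of unity by a fast Fourier transform, and exponentiate, so as to obtain the values of $\Phi$ there to within $\delta$. The inverse transform of the exact values is $\sum_{j'\equiv j\ (\mathrm{mod}\ Q)}\phi_{j'}$. A second fast transform therefore gives every $\phi_j$ with $|j|<Q/2$ to within $O(\delta)$. Replace the remaining coefficients by zero.

\emph{Step 4: the matrix.} By \eqref{eq:A}, each $A_{kn}$ is a combination of four coefficients $\phi_j$, with multipliers of modulus at most $1$ and indices satisfying $|j|\ge n-k-1$. So each $A_{kn}$ is known to within $O(\delta)$, and $\sum_{n\ge Q}|A_{kn}|\le4\delta$ for $k<r$. All entries of $A$ are at most $e^{CL^2}$ in modulus. Computing
\[
\sum_{n<Q}A(g,h)_{kn}\,A(h,g)_{ln}
\]
from the approximate entries thus gives $H_{kl}$ to within $Qe^{CL^2}\delta$. Since $\log Q=O(L)$, this meets the requirement of Step 2 when $C_3$ is large enough.

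\emph{Step 5: cost.} The work so far consists of $O(mL^3+Q\log Q+r^2Q)$ arithmetic operations and evaluations of elementary functions. Every number involved has modulus at most $e^{CL^2}$. A fast Fourier transform magnifies absolute errors by at most $Q^{O(1)}$, and each of the boundedly many other stages magnifies them by at most $e^{CL^2}$. Fixed point arithmetic with $O(L^3)$ bits is therefore sufficient, and each operation costs $L^{O(1)}$ bit operations. The determinant of the rounded $r\times r$ matrix can be found exactly in $L^{O(1)}$ bit operations. Finally, $|\log\Pi|=O(m^2)$, so the exponent of $\Pi$ as a floating point number has $O(L)$ bits, and forming $\Pi\det W$ also costs $L^{O(1)}$.
\end{proof}

The positivity of $\Pi$ allows these errors to be added over a sample.

\begin{cor}[\textsc{The test statistic}]\label{cor:stat}
Fix a rational $z\in(0,1)$ and let $0<\eps<1$. From the eigenangles of any $g_1,\dots,g_N\in G$, one can compute $\widehat S$ with $|\widehat S-S|\le\eps(1+S)$ in $N^2m\log^{O(1)}(3Nm/\eps)$ bit operations.
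\end{cor}

\begin{proof}
Use in turn Cauchy--Schwarz, \eqref{eq:compare}, the inequality $\Pi>0$, and \eqref{eq:prod}:
\[
\frac1{N^2}\sum_{i,j}\sqrt{K(g_i,g_i)K(g_j,g_j)}
\le\frac\gamma N\sum_i\Pi(g_i,g_i)
\le\frac\gamma N\sum_{i,j}\Pi(g_i,g_j)
\le\gamma N(1+S).
\]
Apply Theorem \ref{thm:alg} to each pair with tolerance $\eps/(2\gamma N)$. The resulting error in \eqref{eq:S} is at most $\eps(1+S)/2$. By the same display, the absolute values of the computed terms have average at most $2\gamma N(1+S)$. Adding them in floating point with $O(\log(3N/\eps))$ significant bits therefore contributes at most another $\eps(1+S)/2$.
\end{proof}

\begin{remark}
Truncating the series \eqref{eq:K} at a fixed degree gives no such uniform guarantee. By \eqref{eq:logPi} and \eqref{eq:compare},
\[
\log K(1,1)=4m^2\sum_{k\ge1}\frac{z^k}{k(1+z^k)}+O(m).
\]
The representations with $|\lambda|=n$ all occur in the $n$th tensor power of the defining representation, so they contribute at most $(2m+1)^{2n}$ to $K(1,1)$. Capturing even half of $K(1,1)$ thus requires degrees of order at least $m^2/\log m$.
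\end{remark}

\subsection{Limit as $m\to\infty$}

For random pairs in high rank, the determinant in \eqref{eq:Kfact} may be replaced by a constant.

\begin{cor}\label{cor:limit}
Fix $0<z<1$ and let $\gamma_m=\prod_{n<m}(1+\tau_n)$. With respect to Haar probability measure,
\[
\|K-\gamma_m\Pi\|_{L^2(G\times G)}\le Cz^m .
\]
\end{cor}

\begin{proof}
If $\lambda$ has exactly $\ell$ nonzero parts, then the numbers $n_j$ include $0,\dots,m-\ell-1$, and the others are distinct and exceed $m-\ell$. Hence
\[
\frac{\gamma_m}{\prod_j(1+\tau_{n_j})}=1+O\big(z^{2(m-\ell)}\big).
\]
The sum of $z^{2|\lambda|}$ over these partitions is at most $z^{2\ell}/(q)_\infty$. By \eqref{eq:prod} and orthogonality, the squared norm is at most $C\sum_{\ell=0}^mz^{4(m-\ell)}z^{2\ell}\le Cz^{2m}$.
\end{proof}

The rank does not appear explicitly in \eqref{eq:logPi}. The quadratic part of that formula is the exponent of Mehler's kernel for independent normal variables with variances $k$ and correlation parameters $z^k$. This agrees with the Gaussian limit of the traces of powers found by Diaconis and Shahshahani \cite{DS}.

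\section{Discussion}

Theorem \ref{thm:alg} and Corollary \ref{cor:stat} answer the computational question of \cite{Sep1} for the statistic that motivated it. Once the eigenvalues of the $N$ observations are known, each pair costs time nearly linear in $m$.

These results have limits. The error in a single value of $K$ is measured against the diagonal values, so there is no relative error bound when $|K(g,h)|$ is far smaller than they are. The constants deteriorate as $z\to1$. The running time is an asymptotic bound, and no numerical comparison with the $m\times m$ determinant is reported here.

It would be interesting to know whether the Hall--Littlewood sum of \cite{WZJ} also factors into a product and a rapidly convergent correction. The proof above does not apply to it, because it begins with the determinantal character formula \eqref{eq:weyl}.

\end{document}
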